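# A Sharp Computational Threshold for Online Decision-Making with High-Dimensional Covariates

Claude

*Autonomous unpublished manuscript*

Personalized decisions must often be learned online from many covariates, few of which matter. For a contextual bandit with $s$-sparse linear rewards, the LASSO Bandit of Bastani and Bayati has regret poly-logarithmic in the dimension $d$ and the horizon $T$ under margin, arm optimality and compatibility conditions. We ask whether an efficient policy can do the same when compatibility is replaced by identifiability. Suppose the covariates lie in $[-1,1]^d$ and that, on the region where an arm is clearly best, every $\gamma s$ of them have a second-moment matrix with eigenvalues at least $\phi$, for an integer $\gamma\ge2$. Exhaustive search then has poly-logarithmic regret for every $\phi>0$. We prove that efficient policies, whose running time is a polynomial of degree independent of $s$, undergo a transition at exactly $\phi=1/\gamma$. Above this value, a LASSO policy has poly-logarithmic regret. Below it, under the standard hypothesis that finding cliques is hard, every efficient policy has worst-case regret $\Omega(\sqrt T)$, for all large fixed $s$ and infinitely many $d$, with $T=d^\tau$ and $0<\tau<2$. The exponent $1/2$ is optimal for noiseless rewards. Under the same hypothesis, the same threshold governs offline sparse recovery.

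*Key words:* contextual bandits, high-dimensional statistics, LASSO, sparse eigenvalues, computational-statistical gaps

## 1. Introduction

Hospitals and online platforms record thousands of attributes for each individual, and would like to tailor their decisions to these attributes. Since only the outcome of the chosen decision is observed, learning requires experiments on individuals. Bastani and Bayati (2020) showed that the cost of such experiments can be very small when few attributes matter. Their LASSO Bandit has regret $\mathcal O(s^2[\log T+\log d]^2)$ and solves only convex programs.

The cost is small because most of the data are free. Each useful arm is clearly best for some group of users. Serving that group incurs no regret, and the resulting data reveal how the arm would perform on everyone else.

Statistically, this extrapolation needs only identifiability: two different sparse models should make different predictions on the group. The analysis of the LASSO Bandit asks instead for a *compatibility condition*, which also constrains dense vectors. This condition might be an artifact of the $\ell_1$ penalty, to be removed by a better algorithm. Alternatively, the free data might contain the answer in a form that no efficient algorithm can read. A decision-maker would then have to experiment on users to find out something that her data already determine.

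In this paper, we show that the second possibility occurs under a standard hardness hypothesis, and we locate the point at which it begins. In the worst case over a natural scale of covariate distributions, efficient policies lose poly-logarithmic regret exactly where the LASSO loses its guarantee.

### 1.1. Main Contributions

We keep the boundedness, margin and arm optimality assumptions of Bastani and Bayati (2020). We replace compatibility by a lower bound $\phi$ on the sparse eigenvalues of order $\gamma s$. All our lower bounds assume that, for every $\alpha$, cliques of some fixed size cannot be found in time $\mathcal O(n^\alpha)$ (Hypothesis 1).

**A sharp threshold for regret.** Best-subset selection gives poly-logarithmic regret for every $\phi>0$, and the LASSO does so when $\phi>1/\gamma$. When $\phi<1/\gamma$ and $s$ is a large constant, every efficient policy has regret $\Omega(\sqrt T)$ on some instances with $T=d^\tau$, for any $\tau\in(0,2)$ (Theorem 1). For example, if eigenvalues of order $2s$ are at least $0.51$, an efficient policy has poly-logarithmic regret. If they are only known to be at least $0.49$, none does. The lower bound uses two arms whose mean rewards always differ by a constant. It places no restriction on how the policy represents its estimates.

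**A sharp threshold for sparse recovery.** Our main technical step concerns noiseless offline data. For unit-norm columns, $\ell_1$ minimization recovers every $s$-sparse vector when $\phi>1/\gamma$, and no efficient algorithm does so when $\phi<1/\gamma$ (Theorem 2). To our knowledge, no earlier reduction from a worst-case hypothesis applies to designs whose sparse eigenvalues of order $2s$ are bounded below by a constant.

**A barrier specific to online learning.** Polynomial regret persists when the overall covariance is well-conditioned, so that the LASSO works on data from a randomized trial. With Gaussian noise and $\phi<1/\gamma$, efficient policies still incur $\Omega(T^{2/5})$ regret in the worst case (Theorem 3).

### 1.2. Related Literature

Goldenshluger and Zeevi (2013) introduced the pairing of a forced-sample estimator with an all-sample estimator, which Bastani and Bayati (2020) carried to high dimensions. Later work sharpened the regret and varied the assumptions (Li et al. 2021, Oh et al. 2021, Ariu et al. 2022). Lee et al. (2025) obtain $\mathcal O(s^2\log T\log(dT))$ regret in a single-parameter model, using only a margin condition and compatibility on the optimal arm. Chen et al. (2022) use best-subset selection, at the cost of a combinatorial search. The lower bounds in this literature (Hao et al. 2020, Li et al. 2021) are information-theoretic, so they cannot separate efficient from inefficient policies. Such separations are known in reinforcement learning (Kane et al. 2022, Golowich et al. 2024).

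Offline, finding sparse solutions of linear systems is hard in the worst case (Natarajan 1995, Foster et al. 2015, Gupte and Vaikuntanathan 2021), but those results do not promise a sparse eigenvalue bound. The closest earlier work is by Zhang et al. (2014). They show that polynomial-time estimators with sparse output cannot avoid a dependence on the restricted eigenvalue; Gupte et al. (2024) give related results from lattice problems. For predictors of arbitrary form, Buhai et al. (2024) and Kelner et al. (2024) give average-case evidence of a gap between $s$ and $s^2$ samples. Our gap is between $\operatorname{polylog}T$ and $\sqrt T$. The difficulty of proving hardness when the solution must be unique is familiar from coding theory, where the reduction of Dumer et al. (2003) stops at half the minimum distance.

Our proofs borrow several tools:

- Proposition 1 is a version of the sparsification argument of Oliveira (2016) and Lecué and Mendelson (2017), with attention to constants.
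- Comparing rows and columns of a bivariate polynomial is standard in probabilistically checkable proofs (Polishchuk and Spielman 1994). Lin (2021) uses algebraic encodings for parameterized hardness.
- Generic evaluation points are used in discrete tomography by Matoušek et al. (2008), and forbidden bicliques are used in hardness proofs by Manurangsi (2017).
- The rare subgroups of §4.2 resemble the star-number instances of Foster et al. (2021).

Section 2 gives the model and §3 the main results. The key steps are in §4, and the remaining proofs are in the appendix.

## 2. Problem Formulation

**Notation.** Let $[n]=\{1,\dots,n\}$. A vector is $m$-sparse if it has at most $m$ nonzero entries. We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_\infty$ for the largest absolute entry, and $v_S$ for $v$ with its entries outside $S$ set to zero. For a positive semidefinite matrix $\Sigma$, define
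$$\lambda_m(\Sigma)=\min\{v^\top\Sigma v:\ \|v\|=1,\ v\text{ is }m\text{-sparse}\}.$$

At each time $t\in[T]$, a user arrives with covariates $X_t\in\mathbb R^d$, drawn i.i.d. from $\mathcal P_X$. The policy chooses an arm $\pi_t\in[K]$ and observes $X_t^\top\beta_{\pi_t}+\varepsilon_t$. The unknown vectors $\beta_i$ are $s$-sparse. The noise is independent, centered and $1$-subgaussian, and may be zero. The regret is
$$R_T=\mathbb E\sum_{t=1}^T\Big(\max_iX_t^\top\beta_i-X_t^\top\beta_{\pi_t}\Big).$$
Policies may be randomized. They know $d$, $T$, $s$ and the constants below.

### 2.1. Assumptions

The first three assumptions are those of Bastani and Bayati (2020), with covariates scaled to the unit cube.

**Assumption 1 (Parameter set).** *We have $\|X\|_\infty\le1$, and $\|\beta_i\|_1\le b$ for all $i$.*

**Assumption 2 (Margin condition).** *For all $i\ne j$ and $\delta>0$, $\Pr[0<|X^\top(\beta_i-\beta_j)|\le\delta]\le C_0\delta$.*

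**Assumption 3 (Arm optimality).** *The arms are partitioned into $\mathcal K_{opt}$ and $\mathcal K_{sub}$. Each $i\in\mathcal K_{sub}$ satisfies $X^\top\beta_i<\max_jX^\top\beta_j-h$ almost surely. For each $i\in\mathcal K_{opt}$, the set $U_i=\{x:x^\top\beta_i>\max_{j\ne i}x^\top\beta_j+h\}$ has probability at least $p_*$.*

The fourth replaces their compatibility condition. Fix an integer $\gamma\ge2$ and a constant $\phi\in(0,1]$.

**Assumption 4 (Sparse eigenvalue).** *For each $i\in\mathcal K_{opt}$, the matrix $\Sigma_i=\mathbb E[XX^\top\mid X\in U_i]$ satisfies $\lambda_{\gamma s}(\Sigma_i)\ge\phi$.*

The difference of two $s$-sparse vectors is $2s$-sparse. Thus, Assumption 4 ensures that users in $U_i$ identify $\beta_i$ in a stable way.

Trying all supports takes time about $d^s$. We call an algorithm *efficient* if it runs in time $\mathcal O((dT)^\alpha)$ for an exponent $\alpha$ that does not depend on $s$. The hidden constant may depend on $s$. Our lower bounds rest on the following hypothesis.

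**Hypothesis 1 (Clique).** *For every $\alpha$ there is an integer $\kappa$ such that no randomized algorithm decides, in time $\mathcal O(n^\alpha)$ and with error probability at most $1/3$, whether an $n$-vertex graph has a clique of size $\kappa$.*

This is a standard randomized form of $\mathrm{W}[1]\ne\mathrm{FPT}$. It follows from the randomized Exponential Time Hypothesis (Chen et al. 2006).

## 3. Algorithms and Main Results

### 3.1. Estimation

The following inequality explains the value $1/\gamma$.

**Proposition 1.** *Let $\Sigma$ be positive semidefinite, with diagonal entries at most $1$ and $\lambda_{\gamma s}(\Sigma)\ge\phi$. If $|S|\le s$ and $\|v_{S^c}\|_1\le\theta\|v_S\|_1$, then*
$$v^\top\Sigma v\ \ge\ \Big(\phi-\frac{(1-\phi)\theta^2}{\gamma-1}\Big)\frac{\|v_S\|_1^2}{s}.\tag{1}$$

The coefficient in (1) is positive for some $\theta>1$ exactly when $\phi>1/\gamma$. The usual compatibility condition takes $\theta=3$. A larger penalty confines the LASSO error to a cone with $\theta$ close to $1$.

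Let $L=\log(2KdT)$, and let $\ell_{i,t}(\beta)$ be half the sum of squared residuals over the plays of arm $i$ up to time $t$. We consider two choices of the estimate $\hat\beta_{i,t}$:

- The *best-subset estimate* minimizes $\ell_{i,t}(\beta)$ over $s$-sparse vectors.
- The *LASSO estimate* minimizes $\ell_{i,t}(\beta)+\Lambda\sqrt{tL}\,\|\beta\|_1$, where $\Lambda$ is a constant.

### 3.2. Description of Algorithm

The policy is that of Bastani and Bayati (2020), with all forced samples taken at the start.

> **Input:** $q$, $h$, and one of the two estimators.
>
> 1. Play the arms in turn for $Kq$ rounds, and set $\tilde\beta_i=\hat\beta_{i,Kq}$.
> 2. At each later time $t$, form $\hat{\mathcal K}=\{i:X_t^\top\tilde\beta_i\ge\max_jX_t^\top\tilde\beta_j-h/2\}$.
> 3. Play an arm in $\hat{\mathcal K}$ that maximizes $X_t^\top\hat\beta_{i,t-1}$.

### 3.3. Main Result: The Computational Threshold

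Let $\mathcal I(s,d)$ be the class of two-armed instances that satisfy Assumptions 1–4 with $b=1$, $C_0=8$ and $h=p_*=1/4$.

**Theorem 1.** *Fix an integer $\gamma\ge2$ and $\phi\in(0,1]$.*

*(a) Under Assumptions 1–4, the best-subset policy with a suitable $q=\mathcal O(s^2L)$ satisfies*
$$R_T\le Cs^2\log(dT)\log T\qquad\text{for all }d,T\ge2,$$
*where $C$ depends only on $K,b,C_0,h,p_*,\gamma,\phi$.*

*(b) If $\phi>1/\gamma$, the LASSO policy with suitable $q$ and $\Lambda$ is efficient and satisfies a bound of the same form.*

*(c) Suppose $\phi<1/\gamma$ and Hypothesis 1 holds. Fix $\alpha>0$ and $\tau\in(0,2)$. For every sufficiently large $s$ and every policy that runs in time $\mathcal O((dT)^\alpha)$, there are infinitely many $d$ such that, with $T=\lfloor d^\tau\rfloor$, some instance in $\mathcal I(s,d)$ has*
$$R_T>\sqrt T/300.$$

Part (c) holds for any fixed noise law that can be sampled efficiently, including zero noise. It also holds if the policy is given a sampler for $\mathcal P_X$.

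**Remark 1 (Optimality of the exponent).** Without noise, the exponentiated gradient algorithm has cumulative squared prediction error $\mathcal O(b^2\log d)$ for each arm (Kivinen and Warmuth 1997). Foster and Rakhlin (2020, Theorem 1) efficiently convert an online predictor of bounded rewards with cumulative squared error $D$ into a policy with regret $\mathcal O(\sqrt{KT(D+\log T)})$. Hence an efficient policy attains $\mathcal O(\sqrt{T\log(dT)})$ on noiseless instances, and part (c) is tight up to a logarithm.

The threshold is the same for offline recovery. A design $A$ and noiseless responses $A\beta$ are summarized by $\Sigma=A^\top A$ and $\Sigma\beta$.

**Theorem 2.** *Consider recovering an $s$-sparse $\beta\in\mathbb R^d$ from $(\Sigma,\Sigma\beta)$, where $\Sigma$ is positive semidefinite with unit diagonal and $\lambda_{\gamma s}(\Sigma)\ge\phi$.*

*(a) If $\phi>1/\gamma$, then $\beta$ is the unique minimizer of $\|\beta'\|_1$ subject to $\Sigma\beta'=\Sigma\beta$.*

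*(b) If $\phi<1/\gamma$ and Hypothesis 1 holds, then for every $\alpha$ and all sufficiently large $s$, no randomized $\mathcal O(d^\alpha)$-time algorithm recovers $\beta$ with probability $2/3$ on all inputs. This holds even for $\beta\in\{0,1\}^d$.*

Finally, good conditioning of the whole population does not restore poly-logarithmic regret.

**Theorem 3.** *Let the noise be standard Gaussian, and restrict $\mathcal I(s,d)$ to instances with $\mathbb E[XX^\top]\succeq I/4$. Then Theorem 1(c) holds with the conclusion $R_T>10^{-5}\,T^{2/5}$.*

## 4. Key Steps of the Analysis

The upper bounds are proved in §EC.1. For the lower bounds, we first encode a constraint system with a unique solution as a regression problem that satisfies the sparse eigenvalue bound (§4.1). We then show that a policy with small regret narrows down the solution (§4.2). Repeating this step finds a clique (§4.3).

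### 4.1. Hard Covariates with Large Sparse Eigenvalues

Let $p$ be a prime, and let $\mathcal Q$ be the set of the $p^k$ polynomials over $\mathbb F_p$ of degree less than $k$. A *constraint system* has $k$ variables $w_1,\dots,w_k\in\mathcal Q$ and $G$ constraints. Each constraint involves at most $\rho\le k$ variables and is given as a table. We regard $k$, $G$ and $s$ as fixed while $p$ grows.

**Proposition 2.** *Fix $\gamma\ge2$, $\phi<1/\gamma$, $k\ge2$ and $G$. For all sufficiently large $s$, there are an integer $s'\le s$ and a randomized algorithm with the following properties. Given a constraint system, the algorithm describes a symmetric distribution $\mathcal D$ on $\{\pm1\}^{d'}$, where $d'\le s\,p^{k(\rho+1)}$. If the system has exactly one solution $w^*$, then with probability $1-\mathcal O(1/p)$ there is a vector $\beta^*\in\{0,1\}^{d'}$ with $s'$ ones such that:*

*(i) The matrix $\Sigma=\mathbb E_{\mathcal D}[XX^\top]$ satisfies $\lambda_{\gamma s}(\Sigma)\ge\phi$.*

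*(ii) The algorithm can compute $\Sigma$ and $\Sigma\beta^*$, and can sample $(X,X^\top\beta^*)$ with $X\sim\mathcal D$, without knowing $w^*$.*

*(iii) Some coordinates carry a known tag, consisting of a constraint and satisfying values of its variables. The support of $\beta^*$ contains exactly $s'/2$ tagged coordinates. Their tags agree with $w^*$ and cover all constraints.*

*All computations take time polynomial in $p^{k(\rho+1)}$, with an absolute exponent.*

The construction views an assignment $w$ as the bivariate polynomial
$$P_w(Y,Z)=\sum_{l=1}^kw_l(Y)Z^{l-1}.$$
Let $N$ be a large multiple of $G$, and draw $y_1,\dots,y_N,z_1,\dots,z_N$ independently and uniformly from $\mathbb F_p$. There are $N$ *row nodes* and $N$ *column nodes*. Each constraint is assigned to $N/G$ column nodes. Let $I_j$ index the variables of the constraint assigned to column node $j$.

**Labels.** A label at row node $i$ is any polynomial $a(Z)=\sum_la_lZ^{l-1}\in\mathcal Q$. A label at column node $j$ is a tuple $((c_l)_{l\in I_j},c_0)$ of elements of $\mathcal Q$, where $(c_l)_{l\in I_j}$ satisfies the node's constraint. Labels at different nodes are regarded as different.

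An assignment $w$ determines a set $\Phi(w)$ of labels. It contains $P_w(y_i,\cdot)$ at each row node $i$. It also contains $((w_l)_{l\in I_j},P_w(\cdot,z_j))$ at each column node $j$ whose constraint $w$ satisfies.

**Tests.** There is one test for each pair $(i,j)$. It assigns values to the labels at row node $i$ and column node $j$, respectively
$$\big((a_l)_{l\in I_j},\ a(z_j)\big)\qquad\text{and}\qquad\big((c_l(y_i))_{l\in I_j},\ c_0(y_i)\big).$$
The labels that receive a given value in a given test form a *bucket*. Every label lies in exactly $N$ buckets. Any row label and any column label of $\Phi(w)$ share a bucket.

For a real vector $u$ indexed by labels, define
$$\mathcal E(u)=\frac1N\sum_{\text{buckets }\mathcal B}\Big(\sum_{\text{row labels }f\in\mathcal B}u_f-\sum_{\text{column labels }f\in\mathcal B}u_f\Big)^2.$$
Let $u^*$ be the indicator vector of $\Phi(w^*)$. It has $2N$ ones, and $\mathcal E(u^*)=0$. The central lemma says that $u^*$ is the only sparse direction in which $\mathcal E$ is small.

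**Lemma 1.** *For every $B\ge1$ there is $N_0=N_0(k,G,B)$ such that the following holds for each fixed $N\ge N_0$ divisible by $G$. If $w^*$ is the only solution, then with probability $1-\mathcal O(1/p)$, every $BN$-sparse vector $u$ satisfies*
$$\mathcal E(u)\ \ge\ \frac1{4G}\operatorname{dist}(u,\mathbb Ru^*)^2.$$

The proof is in §EC.2. Crucially, the constant $1/(4G)$ does not depend on $B$. This allows us to replicate each label many times and raise the constant to nearly $1$. One further measurement, the sum of all coordinates, detects the direction of $\beta^*$. It can be cancelled only by spreading opposite mass over the remaining $(\gamma-1)s$ coordinates, and this produces the value $1/\gamma$ (§EC.3).

### 4.2. From Small Regret to a Short List

A policy need not estimate $\beta^*$, so hardness of recovery does not immediately give a regret bound. We add $M$ rare subgroups of users, and arrange that arm 1 is best in exactly one of them. The identity of this subgroup encodes part of $w^*$. Trying arm 1 in all subgroups costs regret of order $M$, while ignoring them costs order $T/M$.

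**Proposition 3.** *In the setting of Proposition 2, suppose that the solution is unique and that every constraint involves $w_1,\dots,w_\nu$. Let $d>d'$ and $M=\lceil\sqrt T\rceil$, and let $g$ be a given map from the values of $(w_1,\dots,w_\nu)$ to $[M]$. Suppose a policy has $R_T\le\sqrt T/300$ on all of $\mathcal I(s,d)$. If $p$ and $T$ are large, then one simulated run of the policy yields a list of at most $M/8$ elements that contains $g(w_1^*,\dots,w_\nu^*)$ with probability at least $3/4$.*

*The same holds with $M=\lceil T^{1/5}\rceil$ for a policy with $R_T\le10^{-5}T^{2/5}$ on the class in Theorem 3.*

The proof is in §EC.4.

### 4.3. Proof of the Lower Bounds

**Isolating a clique.** We use the method of Valiant and Vazirani (1986). Given an $n$-vertex graph, form vertex sets $V_1,\dots,V_\kappa$ independently. To form $V_l$, choose $j$ uniformly from $\{0,\dots,\lceil\log_2n\rceil\}$ and keep each vertex with probability $2^{-j}$. A *solution* is a tuple in $V_1\times\dots\times V_\kappa$ of pairwise adjacent vertices.

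Suppose the graph has a $\kappa$-clique, and reveal the sets in order. If the surviving tuples use $n_l\ge1$ different vertices in position $l$, some $j$ has $n_l2^{-j}\in(1/2,1]$. For this $j$, exactly one of those vertices is kept with probability at least $1/(2e)$. Thus there is exactly one solution with probability $\Omega((\log n)^{-\kappa})$.

It therefore suffices to find a unique solution with constant probability and to repeat the whole procedure $n$ times. We impose a time limit on each attempt and verify its output.

**Proof of Theorem 1(c) and Theorem 3.** Choose an integer $\nu$ with $(\nu+4)\tau\le2(\nu-1)$. Set $d=n^{\nu+4}$ and $T=\lfloor d^\tau\rfloor$, so that $M\le n^{\nu-1}$ in both cases of Proposition 3. Let $k=\nu+\kappa$ and $G=\binom\kappa2$, and take $s$ large enough for Proposition 2. Let $p$ be the least prime with $p^k\ge n$. Then $p^k=\mathcal O(n)$, and we encode $[n]$ injectively in $\mathcal Q$.

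Suppose a policy with running time $\mathcal O((dT)^\alpha)$ meets the regret bound of Proposition 3 for all large $d$. We maintain a list $\mathcal L$ of distinct tuples that contains a prefix of the unique solution, starting from the empty tuple. At stage $j=1,\dots,\kappa$, we extend every tuple by every vertex of $V_j$. We then prune the list until $|\mathcal L|\le M$. Throughout, $|\mathcal L|\le nM\le n^\nu$.

To prune, form a constraint system whose first $\nu$ variables encode a position in $\mathcal L$, and whose other $\kappa$ variables encode vertices. For each pair $\{l,l'\}$, one constraint requires that:

- the position is valid;
- the two vertices lie in $V_l$ and $V_{l'}$ and are adjacent;
- each vertex matches the corresponding entry of the listed tuple, if it has one.

This system has exactly one solution and has $\rho=\nu+2$. Hence $d'=\mathcal O(n^{\nu+3})<d$ for large $n$.

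Let $g$ split $\mathcal L$ into $M$ groups of nearly equal size. Apply Proposition 3 independently $n$ times, and keep the groups that are listed in more than half of the runs. At most $M/4$ groups remain. Each has size at most $2|\mathcal L|/M$, so the list shrinks by half. By Hoeffding's inequality, the correct group survives with probability at least $1-e^{-n/8}$.

After $\mathcal O(\log n)$ prunings in total, we check every tuple in the final list. The overall running time is $\mathcal O(n^{\alpha'})$, where $\alpha'$ depends only on $\alpha$ and $\tau$. Choosing $\kappa$ for this $\alpha'$ contradicts Hypothesis 1. $\square$

**Proof of Theorem 2(b).** Use the same constraint system without the list, so that $k=\kappa$ and $\rho=2$. Proposition 2 gives a valid input $(\Sigma,\Sigma\beta^*)$ of dimension $\mathcal O(n^3)$. The tags on the support of $\beta^*$ reveal the clique. An $\mathcal O(d^\alpha)$-time recovery algorithm would therefore contradict Hypothesis 1 for large $\kappa$. $\square$

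## 5. Conclusions

Under the clique hypothesis, the gap between identifiability and compatibility reflects a real computational barrier. On the scale of sparse eigenvalues, the LASSO reaches the limit of all efficient algorithms, including the constant. Beyond that limit, an efficient decision-maker may need polynomially many experiments on users, although the data she obtains for free determine the optimal policy.

**Limitations and future directions.** Our lower bounds are conditional and concern the worst case. Particular distributions below the threshold can be easy. The sparsity in our construction is a very large constant, so we do not show that time $d^{\Omega(s)}$ is necessary. The boundary case $\phi=1/\gamma$ remains open. Finally, we match the exponent $1/2$ only for noiseless rewards, and we do not match the exponent in Theorem 3. The best regret of efficient policies under noise may be larger than these bounds.

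## References

Ariu, K., K. Abe, A. Proutière. 2022. Thresholded Lasso bandit. *ICML*.

Bastani, H., M. Bayati. 2020. Online decision making with high-dimensional covariates. *Operations Research* **68**(1) 276–294.

Buhai, R.-D., J. Ding, S. Tiegel. 2024. Computational-statistical gaps for improper learning in sparse linear regression. *COLT*.

Chen, J., X. Huang, I. Kanj, G. Xia. 2006. Strong computational lower bounds via parameterized complexity. *Journal of Computer and System Sciences* **72**(8).

Chen, Y., Y. Wang, E. X. Fang, Z. Wang, R. Li. 2022. Nearly dimension-independent sparse linear bandit over small action spaces via best subset selection. *Journal of the American Statistical Association*.

Dumer, I., D. Micciancio, M. Sudan. 2003. Hardness of approximating the minimum distance of a linear code. *IEEE Transactions on Information Theory* **49**(1).

Foster, D., H. Karloff, J. Thaler. 2015. Variable selection is hard. *COLT*.

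Foster, D. J., A. Rakhlin. 2020. Beyond UCB: Optimal and efficient contextual bandits with regression oracles. *ICML*.

Foster, D. J., A. Rakhlin, D. Simchi-Levi, Y. Xu. 2021. Instance-dependent complexity of contextual bandits and reinforcement learning: A disagreement-based perspective. *COLT*.

Goldenshluger, A., A. Zeevi. 2013. A linear response bandit problem. *Stochastic Systems* **3**(1) 230–261.

Golowich, N., A. Moitra, D. Rohatgi. 2024. Exploration is harder than prediction: Cryptographically separating reinforcement learning from supervised learning. *FOCS*.

Gupte, A., N. Vafa, V. Vaikuntanathan. 2024. Sparse linear regression and lattice problems. *TCC*.

Gupte, A., V. Vaikuntanathan. 2021. The fine-grained hardness of sparse linear regression. Preprint.

Hao, B., T. Lattimore, M. Wang. 2020. High-dimensional sparse linear bandits. *NeurIPS*.

Kane, D., S. Liu, S. Lovett, G. Mahajan. 2022. Computational-statistical gap in reinforcement learning. *COLT*.

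Kelner, J., F. Koehler, R. Meka, D. Rohatgi. 2024. Lasso with latents: Efficient estimation, covariate rescaling, and computational-statistical gaps. *COLT*.

Kivinen, J., M. K. Warmuth. 1997. Exponentiated gradient versus gradient descent for linear predictors. *Information and Computation* **132**(1).

Kővári, T., V. T. Sós, P. Turán. 1954. On a problem of K. Zarankiewicz. *Colloquium Mathematicum* **3**.

Lecué, G., S. Mendelson. 2017. Sparse recovery under weak moment assumptions. *Journal of the European Mathematical Society* **19**(3).

Lee, H., T. Hwang, M. Oh. 2025. Lasso bandit with compatibility condition on optimal arm. *ICLR*.

Li, K., Y. Yang, N. N. Narisetty. 2021. Regret lower bound and optimal algorithm for high-dimensional contextual linear bandit. *Electronic Journal of Statistics* **15**(2).

Lin, B. 2021. Constant approximating $k$-clique is W[1]-hard. *STOC*.

Manurangsi, P. 2017. Almost-polynomial ratio ETH-hardness of approximating densest $k$-subgraph. *STOC*.

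Matoušek, J., A. Přívětivý, P. Škovroň. 2008. How many points can be reconstructed from $k$ projections? *SIAM Journal on Discrete Mathematics* **22**(4).

Natarajan, B. K. 1995. Sparse approximate solutions to linear systems. *SIAM Journal on Computing* **24**(2).

Oh, M., G. Iyengar, A. Zeevi. 2021. Sparsity-agnostic Lasso bandit. *ICML*.

Oliveira, R. I. 2016. The lower tail of random quadratic forms with applications to ordinary least squares. *Probability Theory and Related Fields* **166**.

Polishchuk, A., D. Spielman. 1994. Nearly-linear size holographic proofs. *STOC*.

Valiant, L., V. Vazirani. 1986. NP is as easy as detecting unique solutions. *Theoretical Computer Science* **47**.

Zhang, Y., M. J. Wainwright, M. I. Jordan. 2014. Lower bounds on the performance of polynomial-time algorithms for sparse linear regression. *COLT*.

# Appendix

## EC.1. Proofs of the Upper Bounds

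**Proof of Proposition 1.** Put $\Omega=\Sigma-\phi I$, $u=v_{S^c}$ and $l=(\gamma-1)s$. The claim is immediate if $u=0$. Otherwise, let $\xi$ equal $\|u\|_1\operatorname{sign}(u_j)e_j$ with probability $|u_j|/\|u\|_1$, so that $\mathbb E\xi=u$. Let $\tilde v$ be $v_S$ plus the average of $l$ independent copies of $\xi$. Since $\tilde v$ is $\gamma s$-sparse,
$$0\le\mathbb E[\tilde v^\top\Omega\tilde v]=v^\top\Omega v+\frac{\mathbb E[\xi^\top\Omega\xi]-u^\top\Omega u}{l}\le v^\top\Omega v+\frac{(1-\phi)\|u\|_1^2+\phi\|u\|^2}{l}.$$
Substituting $v^\top\Omega v=v^\top\Sigma v-\phi\|v_S\|^2-\phi\|u\|^2$ gives
$$v^\top\Sigma v\ge\phi\|v_S\|^2-(1-\phi)\|u\|_1^2/l.$$
Now use $\|v_S\|^2\ge\|v_S\|_1^2/s$ and $\|u\|_1\le\theta\|v_S\|_1$. $\square$

**Proof of Theorem 2(a).** Let $\beta'$ be a minimizer, $v=\beta'-\beta$ and $S=\operatorname{supp}(\beta)$. Then $\Sigma v=0$ and $\|v_{S^c}\|_1\le\|v_S\|_1$. Inequality (1) with $\theta=1$ forces $v_S=0$, and hence $v=0$. $\square$

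**Proof of Theorem 1(a) and (b).** Constants $c,C$ below depend only on the parameters listed in the theorem. By the Azuma–Hoeffding inequality and a union bound, the following hold with probability at least $1-1/T$, for an absolute constant $C_1$.

- For every arm $i$ and time $t$, $\ \|\sum_{t'\le t:\,\pi_{t'}=i}\varepsilon_{t'}X_{t'}\|_\infty\le C_1\sqrt{tL}$.
- For every arm $i$, time $t\ge Kq$ and $j\in\mathcal K_{opt}$, let $\mathcal T_{i,t}$ consist of the forced times of arm $i$ and all times in $(Kq,t]$. Then
$$\Big\|\sum_{t'\in\mathcal T_{i,t}}\mathbb I[X_{t'}\in U_j]\,X_{t'}X_{t'}^\top-|\mathcal T_{i,t}|\Pr[U_j]\,\Sigma_j\Big\|_\infty\le C_1\sqrt{tL}.$$

Work on this event. Let $V$ be the unnormalized Gram matrix of arm $i$ at time $t$. Suppose that, for some $j\in\mathcal K_{opt}$, arm $i$ was played at every $t'\in\mathcal T_{i,t}$ with $X_{t'}\in U_j$. Since $|\mathcal T_{i,t}|\ge t/K$, every vector $v$ satisfies
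$$v^\top Vv\ge(p_*t/K)\,v^\top\Sigma_jv-C_1\sqrt{tL}\,\|v\|_1^2.\tag{EC.1}$$

We claim that, for either estimator, the error $v=\hat\beta_{i,t}-\beta_i$ satisfies
$$v^\top Vv\le C\sqrt{tL}\,\|v\|_1,\qquad v^\top\Sigma_jv\ge c\|v\|_1^2/s.\tag{EC.2}$$
For best-subset selection, the first inequality follows by comparing the losses of $\hat\beta_{i,t}$ and $\beta_i$. The second holds because $v$ is $2s$-sparse.

For the LASSO, choose $\theta>1$ such that the coefficient in (1) is positive, and set $\Lambda=C_1(\theta+1)/(\theta-1)$. With $S=\operatorname{supp}(\beta_i)$, comparing objective values gives
$$\tfrac12v^\top Vv\le\sqrt{tL}\,\big[(\Lambda+C_1)\|v_S\|_1-(\Lambda-C_1)\|v_{S^c}\|_1\big].$$
This proves the first inequality in (EC.2). It also gives $\|v_{S^c}\|_1\le\theta\|v_S\|_1$, so Proposition 1 proves the second.

Combining (EC.1) and (EC.2), for $t\ge Cs^2L$ we obtain
$$\|\hat\beta_{i,t}-\beta_i\|_1\le\delta_t:=Cs\sqrt{L/t}.\tag{EC.3}$$

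At $t=Kq$, the condition for (EC.1) holds for every arm. A large enough $q=\mathcal O(s^2L)$ therefore gives $\|\tilde\beta_i-\beta_i\|_1\le h/4$ for all $i$. It follows that $\hat{\mathcal K}$ contains the best arm, excludes $\mathcal K_{sub}$, and equals $\{i\}$ on $U_i$. Consequently, (EC.3) holds for every $i\in\mathcal K_{opt}$ at every later time.

Given these bounds up to time $t$, the regret at time $t+1$ is at most $2\delta_t$. It is zero unless $0<|X_{t+1}^\top(\beta_i-\beta_j)|\le2\delta_t$ for some pair of arms. By Assumption 2, its expectation is at most $4K^2C_0\delta_t^2$. Summing over $t$, and adding $2b(Kq+1)$ for the forced samples and the failure event, proves the bound. $\square$

## EC.2. Proof of Lemma 1

### EC.2.1. Generic evaluation points

A *curve* is a $(k+1)$-tuple of elements of $\mathcal Q$, evaluated componentwise. Padding with zeros, we regard each label as a curve. If two labels at the same node share a bucket, their curves agree at the evaluation point of that test: $z_j$ for row labels and $y_i$ for column labels.

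Put $W=k(k+1)^2+1$. Call a sequence $t_1,\dots,t_N\in\mathbb F_p$ *generic* if its entries are distinct and the following configuration does not exist:

> curves $f_0,\dots,f_k$, curves $f'_1,\dots,f'_W$ all different from $f_0$, and pairwise distinct indices $i(e,l)$, such that $f'_e(t_{i(e,l)})=f_l(t_{i(e,l)})$ for all $1\le e\le W$ and $0\le l\le k$.

**Lemma EC.1.** *A uniformly random sequence is generic with probability $1-\mathcal O(1/p)$.*

*Proof.* There are $p^{W-1}$ choices of $f_0,\dots,f_k$ and at most $N^{(k+1)W}$ choices of the indices. Fix them. For each $e$, the $k$ conditions with $l\ge1$ determine $f'_e$ by interpolation, provided their points are distinct. If this curve differs from $f_0$, the two agree at the independent point $t_{i(e,0)}$ with probability at most $k/p$. Different values of $e$ use disjoint sets of points. The failure probability is therefore at most
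$$N^2/p+N^{(k+1)W}p^{W-1}(k/p)^W=\mathcal O(1/p).\qquad\square$$

From now on, assume that $(y_i)$ and $(z_j)$ are both generic. Since a polynomial in $\mathcal Q$ is determined by $k$ values, we have three facts.

**(F1)** Two distinct labels share at most $k$ buckets.

**(F2)** Any $k$ row labels at distinct nodes lie in $\Phi(w)$ for some assignment $w$.

**(F3)** If a row label shares buckets with $k$ column labels of $\Phi(w)$, it belongs to $\Phi(w)$. The same holds with rows and columns exchanged.

### EC.2.2. Partitioning a small set of labels

Put $D=B+2$, $H=\lceil16kDG\rceil$ and $Q=\lceil256k^3D^2G^2\rceil$. Let $\mathcal S\supseteq\Phi(w^*)$ be a set of at most $DN$ labels. A bucket is *light* if it contains at most $H$ labels of $\mathcal S$, and *heavy* otherwise. Join two labels of $\mathcal S$ by an edge if they share a light bucket.

We partition $\mathcal S$ into classes. The first class is $\Phi(w^*)$. While some $\Phi(w)$ contains at least $Q$ unassigned labels of $\mathcal S$, we make all those labels a new class. We call the remaining labels *leftover* and give each its own class.

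**Lemma EC.2.** *If $N\ge N_0(k,G,B)$, at most $2kD^2N^2/Q$ edges join different classes.*

*Proof.* We use the theorem of Kővári et al. (1954): for fixed $t$, an $n$-vertex graph with no complete bipartite subgraph $K_{t,t}$ has $\mathcal O(n^{2-1/t})$ edges. There are three kinds of edges to count.

*Edges within a node.* Suppose distinct labels $f_0,\dots,f_k$ at one node have more than
$$(k+1)H\,\big[k(k+1)^2+(k+1)W\big]$$
common neighbors at that node. For each common neighbor and each $l$, choose a test in which it shares a light bucket with $f_l$. Any given test is chosen by at most $(k+1)H$ of the neighbors. By (F1), there are at most $k(k+1)^2$ tests in which two of the $f_l$ share a bucket.

We can therefore select $W$ neighbors one at a time, each avoiding those tests and all tests used by earlier selections. The $k+1$ tests of a selected neighbor are distinct, since otherwise two of the $f_l$ would share a bucket in one of them. This is the configuration excluded by genericity. Hence there are $o(N^2)$ edges of this kind.

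*Row–column edges between leftover labels.* Suppose $kH$ leftover row labels have a common leftover column neighbor. At most $H$ of them lie at any one node, so they occupy at least $k$ nodes. By (F2) and (F3), all their common column neighbors lie in a single $\Phi(w)$. Fewer than $Q$ of these are leftover. Hence there are $o(N^2)$ edges of this kind as well.

*Other row–column edges between classes.* Charge such an edge to the endpoint class that was formed first, say from $\Phi(w)$. The other endpoint was unassigned at that time and was not included, so it lies outside $\Phi(w)$. By (F3), it has fewer than $k$ neighbors of the opposite type in that class. At most $1+DN/Q$ classes are formed before the leftover stage. This gives at most $kDN(1+DN/Q)$ edges.

The total is $kD^2N^2/Q+o(N^2)$, uniformly in $p$ and in the constraint system. $\square$

### EC.2.3. Bounding the quadratic form

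Every bucket sum in $\mathcal E$ vanishes at $u^*$, so subtracting a multiple of $u^*$ changes neither side of Lemma 1. We may thus assume that $u\perp u^*$ and that $u$ is supported on a set $\mathcal S$ as above. Write $u_{\mathcal C}$ for the restriction of $u$ to a class $\mathcal C$.

First, drop the heavy buckets from $\mathcal E(u)$ and expand the squares. By (F1), Cauchy–Schwarz and Lemma EC.2, the terms involving two different classes have total absolute value at most
$$\frac kN\Big(\frac{4kD^2N^2}{Q}\Big)^{1/2}\|u\|^2\le\frac{\|u\|^2}{8G}.$$

Next, restore the heavy buckets separately for each class. By (F1), a label of $\mathcal S$ lies in at most $kDN/H$ heavy buckets. A class has at most two labels in any bucket. The restored terms therefore total at most $(2kD/H)\|u\|^2\le\|u\|^2/(8G)$. We conclude that
$$\mathcal E(u)\ge\sum_{\mathcal C}\mathcal E(u_{\mathcal C})-\frac{\|u\|^2}{4G}.\tag{EC.4}$$

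A class has at most one label at each node. Identify $u_{\mathcal C}$ with a vector $(x,x')\in\mathbb R^N\times\mathbb R^N$, using zero at nodes where the class has no label. Every row label of the class shares a bucket with every column label of the class. Hence
$$\mathcal E(u_{\mathcal C})=\frac1N\sum_{i,j}(x_i-x'_j)^2\ \ge\ \|u_{\mathcal C}\|^2-\frac{(\mathbf 1^\top u_{\mathcal C})^2}{2N}.$$

For $\mathcal C=\Phi(w^*)$, the last term vanishes because $u\perp u^*$. Every other class is a singleton or comes from an assignment $w\ne w^*$, which violates some constraint. Such a class misses at least $N/G$ of the $2N$ nodes. By Cauchy–Schwarz, its last term is at most $(1-1/(2G))\|u_{\mathcal C}\|^2$.

In all cases $\mathcal E(u_{\mathcal C})\ge\|u_{\mathcal C}\|^2/(2G)$, and (EC.4) proves Lemma 1. $\square$

## EC.3. Proof of Proposition 2

Choose a rational $\eta$ with $0<\eta\le(1/\gamma-\phi)/4$ and an even integer $R\ge4G/\eta$. Put $B=4\gamma R$ and $m=\gamma s$. Let $N$ be the largest multiple of $G$ with $2NR\le s$, and set $s'=2NR$. For large $s$,
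$$N\ge N_0(k,G,B),\qquad m\le BN,\qquad s'/m\ge1/\gamma-\eta,\qquad s'\ge2/\eta^2.$$

The coordinates are pairs $(f,r)$, where $f$ is a label and $r\in[R]$. Thus $d'\le s\,p^{k(\rho+1)}$, and $d'\ge m$ for large $p$. Set $\beta^*_{f,r}=u^*_f$. Tag each column coordinate with its constraint and the values $(c_l)_{l\in I_j}$. This gives (iii).

For $v\in\mathbb R^{d'}$, let $\bar v_f=R^{-1}\sum_rv_{f,r}$. The distribution $\mathcal D$ is a mixture of three symmetric components.

1. With probability $1-2\eta$, set $X_{f,r}=\xi_f\zeta_r$. Here the $\xi_f$ are independent random signs, and $\zeta$ is a uniform sign vector with sum zero. Then $X^\top\beta^*=0$ and
$$\mathbb E(X^\top v)^2=\frac R{R-1}\sum_{f,r}(v_{f,r}-\bar v_f)^2.$$

2. With probability $\eta$, choose a uniform shift $t$ and consider the tests $(i,\,i+t\bmod N)$. Every label lies in exactly one bucket of these tests. Give the buckets independent random signs. Let $X_{f,r}$ be the sign of the bucket of $f$, negated if $f$ is a column label. Then $X^\top\beta^*=0$ and $\mathbb E(X^\top v)^2=R^2\mathcal E(\bar v)$.

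3. With probability $\eta$, set $X=\pm\mathbf 1$ with a random sign. Then $X^\top\beta^*=\pm s'$ and $\mathbb E(X^\top v)^2=(\mathbf 1^\top v)^2$.

These formulas give $\Sigma$ explicitly and show that $\Sigma\beta^*=\eta s'\mathbf 1$. None of them requires knowing $w^*$, which proves (ii).

For (i), let $v$ be $m$-sparse. Then $\bar v$ is $BN$-sparse, so Lemma 1 gives $\eta R^2\mathcal E(\bar v)\ge R\operatorname{dist}(\bar v,\mathbb Ru^*)^2$. Moreover,
$$\sum_{f,r}(v_{f,r}-\bar v_f)^2+R\operatorname{dist}(\bar v,\mathbb Ru^*)^2=\operatorname{dist}(v,\mathbb R\beta^*)^2.$$
Therefore
$$v^\top\Sigma v\ge(1-2\eta)\Big[\|v\|^2-\frac{(v^\top\beta^*)^2}{s'}+\eta(\mathbf 1^\top v)^2\Big].\tag{EC.5}$$

Let $J$ be a set of exactly $m$ coordinates containing the support of $v$. Suppose $s_1\le s'\le m/2$ of them lie in the support of $\beta^*$. The vector $\beta^*_J-(s_1/m)\mathbf 1_J$ has squared norm $s_1(1-s_1/m)\le s'(1-s'/m)$. Hence
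$$|v^\top\beta^*|\le\sqrt{s'(1-s'/m)}\,\|v\|+|\mathbf 1^\top v|.$$
Squaring, and using $(1+1/\eta)/s'\le\eta$, we obtain
$$\frac{(v^\top\beta^*)^2}{s'}\le(1+\eta)\Big(1-\frac{s'}m\Big)\|v\|^2+\eta(\mathbf 1^\top v)^2.$$
Substituting into (EC.5) yields
$$v^\top\Sigma v\ge(1-2\eta)\Big(\frac{s'}m-\eta\Big)\|v\|^2\ge\Big(\frac1\gamma-4\eta\Big)\|v\|^2\ge\phi\|v\|^2.\qquad\square$$

## EC.4. Proof of Proposition 3

We condition on the event in Proposition 2, which fails with probability $o(1)$. Write $g^*=g(w^*_1,\dots,w^*_\nu)$. A covariate vector consists of one coordinate $x^0$, the $d'$ coordinates of $\mathcal D$, and $d-d'-1$ padding coordinates. For a parameter $\epsilon\in(0,1]$, let
$$\beta_1=\Big(0,\ \frac{\epsilon\beta^*}{2s'},\ 0\Big),\qquad\beta_2=(1,0,0).$$
Both vectors are $s$-sparse and have $\ell_1$ norm at most $1$. We use three types of users.

- *Regular users.* The middle block is drawn from $\mathcal D$. The coordinate $x^0$ and the padding are independent random signs. The arms differ by at least $1/2$, and arm 1 is best exactly when $x^0=-1$.
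- *Subgroup users.* Draw $j$ uniformly from $[M]$ and set $x^0=\epsilon/8$. Put a one in each tagged coordinate whose tag is mapped to $j$ by $g$, and zeros elsewhere. By (iii), arm 1 has mean $\epsilon/4$ if $j=g^*$ and mean $0$ otherwise. Choosing the wrong arm costs $\epsilon/8$.
- *Isotropic users.* Set $x^0=1$, and let all other coordinates be independent random signs. Arm 2 is better by at least $1/2$.

All three types can be sampled without knowing $w^*$. So can every reward of arm 2 and, by (ii), the rewards of arm 1 for regular users.

### EC.4.1. The $\sqrt T$ bound

Take $\epsilon=1$, with regular and subgroup users each having probability $1/2$. The arms always differ by at least $1/8$, so Assumption 2 holds with $C_0=8$. With $h=1/4$, the sets $U_1$ and $U_2$ consist of the regular users with $x^0=-1$ and $x^0=1$, respectively. Each has probability $1/4$. By symmetry, $\Sigma_1=\Sigma_2=\operatorname{diag}(1,\Sigma,I)$. The instance therefore lies in $\mathcal I(s,d)$.

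Simulate the policy, giving arm 1 mean reward zero for all subgroup users. Output the first $\lfloor M/8\rfloor$ distinct subgroups in which arm 1 is played. The simulation can be coupled with the true process up to and including the first choice of arm 1 in subgroup $g^*$. So $g^*$ is output with the same probability in both processes.

In the true process, let $Z$ count the wrong choices for subgroup users. Then $\mathbb EZ\le8\sqrt T/300$, and Markov's inequality gives
$$\Pr[Z\ge M/8-1]\le64/300+o(1).$$
Subgroup $g^*$ appears $T/(2M)$ times in expectation, and hence at least $M/4$ times with probability $1-o(1)$.

Outside these failure events, arm 1 is played in $g^*$, and it was played in fewer than $M/8-1$ other subgroups before that. Thus $g^*$ is output with probability at least $1-64/300-o(1)>3/4$.

### EC.4.2. The $T^{2/5}$ bound

Take $\epsilon=1/M$. Regular users have probability $1/2$, subgroup users have probability $\epsilon/4$, and the remaining users are isotropic. Then $\mathbb E[XX^\top]\succeq I/4$.

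Gaps below $1/2$ equal $\epsilon/8$ and have total probability $\epsilon/4$, so Assumption 2 holds. The set $U_1$ is unchanged, while $U_2$ now includes the isotropic users. Thus $\Sigma_2$ is a convex combination of $\operatorname{diag}(1,\Sigma,I)$ and $I$, and Assumptions 3 and 4 hold.

Put $n_1=\lceil M^2/100\rceil$. Simulate the policy, giving arm 1 mean reward zero for subgroup and isotropic users. Halt once arm 1 has been played for $n_1$ isotropic users. Output the first $\lfloor M/8\rfloor$ subgroups to receive $n_1$ plays of arm 1.

In the true process, let $Z$ and $Z'$ count the wrong choices for subgroup and isotropic users. The regret bound gives $\mathbb EZ\le8\cdot10^{-5}M^3$ and $\mathbb EZ'\le2\cdot10^{-5}M^2$. By Markov's inequality,
$$Z<n_1(M/8-1)\quad\text{and}\quad Z'<n_1$$
hold with probability at least $0.93$ for large $M$. Subgroup $g^*$ appears at least $M^3/8$ times with probability $1-o(1)$. When all these events hold, $g^*$ receives $n_1$ plays of arm 1, and fewer than $M/8-1$ other subgroups do. Hence $g^*$ is output.

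Whether $g^*$ is output is determined by the time it receives $n_1$ plays of arm 1 or the run halts. Until then, the true and simulated processes differ in at most $n_1$ reward means by $\epsilon/4$, and in at most $n_1$ further means by at most $\epsilon/2$. With standard Gaussian noise, the relative entropy between the stopped processes is at most
$$n_1\epsilon^2\Big(\frac1{32}+\frac18\Big)\le\frac1{600}$$
for large $M$. By Pinsker's inequality, their total variation distance is below $0.03$. The simulation therefore outputs $g^*$ with probability at least $0.9-o(1)>3/4$. $\square$
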